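# Top Paths in Sparse Random Social Networks: Two Thresholds for the Multipath Effect

Claude

*Autonomous unpublished manuscript*

***Abstract*—The probability that one user influences another is often computed from the most probable paths between them. We ask how many paths this takes, and whether a better-chosen subnetwork could be smaller. We answer both questions, up to factors $n^{o(1)}$, for two typical connected users of an undirected Erdős–Rényi network. The mean degree $d>1$ is constant, and the edge weights are i.i.d. and bounded away from 0 and 1. Let $\alpha$ solve $d\langle w^\alpha\rangle=1$. Below the epidemic threshold $d\langle w\rangle=1$, $n^{o(1)}$ paths suffice. Above it, the required number jumps to $n^{1+o(1)}$. It stays there until a second threshold, $d\langle w^2\rangle=1$, and then falls as $n^{1/(\alpha-1)+o(1)}$. No other choice of edges achieves a smaller exponent. For smaller budgets, we determine the exponent of the best achievable probability. The main tool is a sharp path-counting bound that holds for all small subnetworks at once.**

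***Index Terms*—Independent cascade, multipath effect, most reliable subgraph, random graph, phase transition.**

## I. Introduction

A social network that recommends friends for the sake of influence must know how likely a user $v_0$ is to influence each other user $v$. Under the independent cascade model [2], computing this probability exactly is #P-hard [3]. A popular remedy is to discard most of the network and evaluate the probability on what remains.

Zheng and Wu [1] keep the $\theta$ most probable loopless paths from $v_0$ to $v$, which they call *top paths*. They support this choice with a coarse estimate in which two users are adjacent with probability $d/n$. The product of the mean degree $d$ and the mean weight $\langle w\rangle$, adjusted for skewness, separates two cases. If it is below one, long paths contribute little. If it is above one, a few top paths are argued to give a probability close to one. In both cases, $\theta$ would be small.

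We ask what the true value of $\theta$ is in such a network. We also ask whether ranking paths is the right way to spend a budget. A subnetwork built around hubs or cycles might carry the same influence with far fewer edges.

A rough calculation suggests the answer. Give every edge the weight $w>1/d$. About $n^\gamma$ paths have at most $(1+\gamma)\log_d n$ hops. For $\gamma<1$, they fan out from $v_0$ for $\gamma\log_d n$ hops, run separately for $(1-\gamma)\log_d n$ hops, and then merge toward $v$. The expected number that transmit is $n^\gamma w^{(1+\gamma)\log_d n}$. This reaches one at some $\gamma<1$ exactly when $dw^2>1$. The difficulty is to prove that nothing does better. A subnetwork with $n^\gamma$ edges can contain exponentially many paths, and it may be chosen with full knowledge of the network.

Our results concern undirected Erdős–Rényi networks with constant $d>1$ and i.i.d. weights bounded away from 0 and 1:

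- For $d\langle w\rangle\ne1$, we determine the exponent of the number of top paths needed (Theorem 1). It is zero below the epidemic threshold and positive everywhere above it. The first case of the estimate in [1] therefore holds in this model up to a factor $n^{o(1)}$, while the second fails.
- We show that the smallest adequate subnetwork has the same exponent. Above the epidemic threshold, top paths also attain the optimal exponent of the probability at each smaller budget $n^\gamma$ (Theorem 2).
- We bound the weighted number of paths in all subnetworks of a given polynomial, sublinear size simultaneously (Theorem 3).

Section II reviews earlier work, and Section III states the problem and the main results. Section IV limits what small subnetworks can do. Section V shows that top paths meet this limit. Section VI returns to the influence spread, and Section VII concludes.

## II. Related Work

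**Influence on Subnetworks.** Chen et al. [3] keep one best path per target. Abbe et al. [4] obtain lower bounds from an acyclic subnetwork. Choosing a given number of edges to maximize a connection probability is the most reliable subgraph problem. Hintsanen [5] showed it to be NP-hard, and Hintsanen and Toivonen [6] proposed a heuristic based on best paths. Feng et al. [7] approximate the connection probability by a randomized algorithm on the whole graph. We know of no earlier determination of the optimum of the subgraph problem on sparse random graphs.

**Short Paths in Random Graphs.** For continuous edge lengths, Bhamidi et al. [8] found the limit law of any fixed number of shortest paths between typical vertices. The distance $(\ln n)/\alpha$ used below is the first-order term of their result. Our Lemmas 5 and 6 are of this known type. We prove them because we need quantitative failure probabilities and allow atoms in the weights.

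**Small Subgraphs of Expanders.** Following Kahale [9], Hsieh et al. [10] showed that nonbacktracking walks in small subgraphs of near-Ramanujan graphs grow at most at about the square root of the ambient rate. The quantity $d\langle w^2\rangle$ also governs the bulk of the weighted nonbacktracking spectrum [11]. The square-root bound corresponds to the endpoint $\gamma\to1$ of our Theorem 3. For equal weights and $n^\gamma$ edges, we lower its exponent from $1/2$ to $\gamma/(1+\gamma)$ in the Erdős–Rényi graph. This dependence on $\gamma$ is what determines the optimal budget. Our proof starts from a fractional form of Hakimi's orientation theorem [12].

## III. Preliminaries and Problem Formulation

### A. Independent Cascade on a Random Network

The network $G$ has $n$ users. Each unordered pair is an edge independently with probability $d/n$, where $d>1$ is fixed. Edge weights $w_e$ are drawn independently from a fixed law on $[w_-,w_+]\subset(0,1)$, and apply in both directions. Means under this law are written $\langle\cdot\rangle$.

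Given $G$, each edge is *live* independently with probability $w_e$. The set influenced by $v_0$ has the law of its component in the live graph [2]. Fix two distinct users $v_0$ and $v$. For a subnetwork $H$, let $p_H$ be the probability, given $G$, that live edges of $H$ connect them.

The *length* of an edge is $\ell(e)=\ln(1/w_e)\in[\ell_-,\ell_+]$, where $\ell_->0$. For an edge set $F$, let $\ell(F)$ be its total length and $w(F)=e^{-\ell(F)}$. Distances refer to these lengths. Paths are loopless, and run from $v_0$ to $v$ unless other ends are indicated. Define

$$Z_H(\lambda)=\sum_{\text{paths }P\subseteq H}w(P)^\lambda .$$

The union bound gives $p_H\le Z_H(1)$.

***Definition 1:*** Let $\rho(\beta)=d\langle w^\beta\rangle$. The *influence exponent* $\alpha>0$ is the unique solution of $\rho(\alpha)=1$.

Since $\rho$ is decreasing, $\alpha>1$ means $d\langle w\rangle>1$, and $\alpha>2$ means $d\langle w^2\rangle>1$.

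Let $\mathcal C$ be the event that $G$ connects $v_0$ and $v$. Its probability is bounded away from zero because $d>1$. We write "whp" for "with probability tending to one as $n\to\infty$."

### B. Problem Formulation and Main Results

***Definition 2:*** For $\gamma>0$, let $p^{\rm top}_\gamma=p_U$, where $U$ is the union of the $\lceil n^\gamma\rceil$ paths of largest weight. Ties are broken arbitrarily, and all paths are used if there are fewer. Let $p^{\rm opt}_\gamma$ be the maximum of $p_H$ over all $H\subseteq G$ with at most $n^\gamma$ edges.

***Theorem 1:*** Suppose $\alpha\ne1$, and define

$$\gamma^*=\begin{cases}0,&\alpha<1,\\ 1,&1<\alpha\le2,\\ 1/(\alpha-1),&\alpha>2.\end{cases}$$

Fix $\gamma>0$ and condition on $\mathcal C$. If $\gamma>\gamma^*$, both $p^{\rm top}_\gamma/p_G$ and $p^{\rm opt}_\gamma/p_G$ converge to 1 in probability. If $\gamma<\gamma^*$, both converge to 0 in probability.

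***Theorem 2:*** Suppose $\alpha>1$ and $0<\gamma<\gamma^*$. Conditioned on $\mathcal C$, whp both $p^{\rm top}_\gamma$ and $p^{\rm opt}_\gamma$ equal $n^{-\psi(\gamma)+o(1)}$, where

$$\psi(\gamma)=\frac{1+\gamma}{\alpha}-\gamma .$$

For $1<\alpha<2$, we have $\psi(1)>0$. The best probability is then at most $n^{-\psi(1)}$ whp for every fixed $\gamma<1$, although the full network gives a probability of constant order.

## IV. Multipath Effect in Small Subnetworks

This section proves the following bound, which holds for every $\alpha$.

***Theorem 3:*** Fix $0<\gamma<1$ and $\lambda>\alpha\gamma/(1+\gamma)$. Whp, every $H\subseteq G$ with at most $n^\gamma$ edges satisfies $Z_H(\lambda)\le1$.

### A. Three Properties of the Network

***Lemma 1:*** Fix $\beta>\alpha$, and let $C_\beta=\rho(\beta)/(1-\rho(\beta))$. The expected sum of $w(P)^\beta$ over the paths with two prescribed ends is at most $C_\beta/n$. The same holds for cycles through a prescribed vertex. Consequently, whp,

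$$Z_G(\beta)\le\frac{\ln n}{n},\qquad \#\{P:\ell(P)\le L\}\le e^{\beta L}\,\frac{\ln n}{n}\quad\text{for all }L. \tag{1}$$

*Proof:* There are at most $n^{h-1}$ candidates with $h$ edges, and each contributes $(\rho(\beta)/n)^h$ in expectation. Sum over $h\ge1$ and apply Markov's inequality. ■

For several edge-disjoint paths, these expected contributions multiply. This shows that small edge sets cannot have many cycles per unit length.

***Lemma 2:*** Fix $0<\gamma<1$ and $\beta>\alpha$, and let $\Lambda=(1-\gamma)(\ln n)/\beta$. Whp, every edge set $F$ of $G$ with $|F|\le n^\gamma$ satisfies

$$|F|-|V(F)\setminus\{v_0,v\}|\le \ell(F)/\Lambda . \tag{2}$$

*Proof:* Call the left side the excess. Take a violating $F$ with the fewest edges, and let $x$ be its excess. Then $1\le x\le n^\gamma$ and $\ell(F)<x\Lambda$.

By minimality, no vertex outside $\{v_0,v\}$ has degree one, and no component is a cycle avoiding $\{v_0,v\}$. Hence $F$ is a subdivision of a multigraph on $v_0$, $v$, and $b$ other vertices of degree at least three. This multigraph has $b+x$ edges, so $b\le2x$. On a given vertex set, the number of such multigraphs is at most

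$$\binom{(b+2)^2+b+x}{b+x}\le(25x)^{b+x}.$$

Take $\beta'\in(\alpha,\beta)$ and $K=25C_{\beta'}$. By Lemma 1, the expected sum of $w(F)^{\beta'}$ over all such subdivisions of excess $x$ is at most

$$\sum_b\frac{n^b}{b!}\Big(\frac{Kx}{n}\Big)^{b+x}\le\Big(\frac{Ke^Kx}{n}\Big)^x .$$

A violating set has $w(F)^{\beta'}\ge e^{-\beta'x\Lambda}$. The probability that one exists is thus at most $\sum_{x\ge1}(Ke^Kn^{\gamma-1}e^{\beta'\Lambda})^x$. This tends to zero because $\beta'<\beta$. ■

An *arc* is an edge together with a direction of travel.

***Lemma 3:*** Fix $\beta>\alpha$. Whp, for all vertices $u$ and all $r\ge0$, at most $(\ln n)^3e^{\beta r}$ arcs have their tail within distance $r$ of $u$.

*Proof:* Run Dijkstra's algorithm from $u$. When a vertex is settled, expose its edges to the unsettled vertices. Give a vertex with current distance label $D$ the value $e^{-\beta D}$. Let $Y$ and $Y'$ be the total values of the settled and unsettled vertices. Initially $Y=0$ and $Y'=1$.

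Put $\xi=(1-\rho(\beta))/2$, and choose $\eta>0$ with $\rho(\beta)e^\eta\le1-\xi$. Settling a vertex of value $y\le1$ moves $y$ from $Y'$ to $Y$. It then adds at most $y\sum w_e^\beta$ to $Y'$, where the sum is over the newly exposed edges. Conditionally on the past,

$$\mathbb E\,e^{\eta y\sum w_e^\beta}\le\exp\big(d\langle e^{\eta yw^\beta}-1\rangle\big)\le e^{\eta y\rho(\beta)e^\eta}\le e^{\eta y(1-\xi)} .$$

So $e^{\eta(Y'+\xi Y)}$ is a supermartingale, and the final $Y$ satisfies $\mathbb E e^{\eta\xi Y}\le e^\eta$.

By a union bound, whp $Y=O(\ln n)$ for every $u$. Each ball of radius $r$ then has $O(e^{\beta r}\ln n)$ vertices. Taking $r=\ell_+$ also bounds all degrees by $O(\ln n)$. ■

### B. A Clock on the Edges

Suppose $\Lambda>\ell_+$, and let $H$ be a subnetwork all of whose edge sets satisfy (2). Ask each edge $e$ to divide the mass $1-\ell(e)/\Lambda$ between its endpoints. The vertices $v_0$ and $v$ may receive nothing, and every other vertex may receive at most one in total. Inequality (2) is exactly Hall's condition for this transportation problem, so a solution exists.

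For an arc $a$, let $z(a)$ be the mass that its edge gives to its tail. Let $\bar a$ be the reversed arc, and put

$$z^+(a)=1-z(\bar a)=z(a)+\ell(a)/\Lambda .$$

The *successors* of $a$ are the arcs of $H$, other than $\bar a$, that leave its head. The capacity of the head gives

$$\sum_{a'\text{ successor of }a}z(a')\le z^+(a). \tag{3}$$

One can read $z$ as a clock. Along any path it starts at 0, advances at speed $1/\Lambda$ on edges, can only fall back at vertices, and ends at 1. By (3), the branches at a vertex must share the reading.

Fix $0<\delta<1/2$. Call an arc $a$ *low* if $z(a)<\delta$, and *high* if $\bar a$ is low, that is, if $z^+(a)>1-\delta$.

***Lemma 4:*** Fix an arc $a_0$, an integer $j\ge0$, and a length $L\ge0$. There are at most $\delta^{-1}e^{L/(\delta\Lambda)}$ ways to extend $a_0$ forward to a path in $H$ by $j$ arcs that are not low and have total length at most $L$. The same bound holds for backward extensions by arcs that are not high.

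*Proof:* The case $j=0$ is trivial. Start a random walk at $a_0$. From $a$, it moves to the successor $a'$ with probability $z(a')/z^+(a)$, and it stops with the remaining probability. This is well defined by (3). It follows a given extension $a_1,\dots,a_j$ with probability

$$\frac{z^+(a_j)}{z^+(a_0)}\prod_{i=1}^j\frac{z(a_i)}{z^+(a_i)}\ \ge\ \delta\prod_{i=1}^j\Big(1+\frac{\ell(a_i)}{\delta\Lambda}\Big)^{-1}\ge\ \delta e^{-L/(\delta\Lambda)} .$$

Different extensions give disjoint events, which proves the first bound. Reversing all arcs proves the second. ■

### C. Counting the Paths

*Proof of Theorem 3:* Choose $\beta>\alpha$ and $\delta>0$ so that $\lambda_0=\beta\gamma/(1+\gamma)$ satisfies $\lambda_0<(1-2\delta)\lambda$. Assume the conclusions of Lemmas 2 and 3. Let $H$ have at most $m=n^\gamma$ edges, and give it a clock. For large $n$, no arc is both low and high.

*Blocks.* A path in $H$ begins with a low arc and ends with a high one. Cut it just before every low arc that is the first low arc after some high arc. Each resulting *block* contains low and high arcs, and all its low arcs precede all its high arcs.

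Let $g$ be the last low arc of a block and $g'$ its first high arc. Write the block as $STM$, where $T$ runs from $g$ to $g'$ inclusive. The parts $S$ and $M$ may be empty. The clock passes from below $\delta$ to above $1-\delta$ along $T$, so

$$\ell(T)>(1-2\delta)\Lambda . \tag{4}$$

The *profile* of a block records the numbers of arcs in $S,T,M$ and their lengths rounded up to integers $L_S,L_T,L_M$. Put $L=L_S+L_T+L_M$. The block has length at least $L-3$. The number of profiles with a given $L$ is at most polynomial in $L$.

*Two counts.* Fix a profile and the first vertex of the block. By Lemma 3, the arc $g$ has at most $(\ln n)^3\min(m,e^{\beta L_S})$ possible values. No arc before $g$ is high, and no arc after $g$ is low. Applying Lemma 4 twice, the number of possible blocks is at most

$$J\min(m,e^{\beta L_S}),\qquad\text{where }J=(\ln n)^3\delta^{-2}e^{2L/(\delta\Lambda)} .$$

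If the last vertex is fixed instead, the same argument with $g'$ gives $J\min(m,e^{\beta L_M})$.

Now fix the whole sequence of profiles. We may count the paths by choosing blocks forward from $v_0$, or backward from $v$. The number of paths is at most the geometric mean of these two bounds.

Put $r=2\gamma/(1+\gamma)\in(0,1)$. We have $\min(m,y)\le m^{1-r}y^r$, $m^{1-r}=e^{\lambda_0\Lambda}$, and $r\beta/2=\lambda_0$. Each block therefore contributes to the geometric mean a factor of at most

$$J\,e^{\lambda_0(\Lambda+L_S+L_M)}\le J\,e^{\lambda_0L/(1-2\delta)},$$

where the inequality uses (4).

*Summation.* By (4), $L$ is at least a constant times $\ln n$. Hence $J$ and the number of profiles are both $e^{o(L)}$, uniformly in $L$ and $H$. Summing over sequences of profiles gives $Z_H(\lambda)\le\sum_{j\ge1}\kappa^j$, where

$$\kappa=\sum_{L>(1-2\delta)\Lambda}\exp\Big(o(L)+\frac{\lambda_0L}{1-2\delta}-\lambda(L-3)\Big).$$

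Since $\lambda>\lambda_0/(1-2\delta)$, we have $\kappa\to0$. ■

The proof shows why the picture in Section I cannot be improved. In effect, every subnetwork makes its paths alternate between splitting and merging. After each round of splitting, the paths must cross a stretch of length nearly $\Lambda$ in which they have almost no choices.

## V. Influence Carried by Top Paths

### A. Existence of Short Paths

We use Janson's inequality in the form of Riordan and Warnke [13]. Consider finitely many increasing events of independent real variables. Let $\mu$ be the sum of their probabilities. Let $\Delta$ be the sum of the joint probabilities over ordered pairs of distinct dependent events. Then none of the events occurs with probability at most $\exp(-\mu^2/(\mu+\Delta))$.

***Lemma 5:*** For each $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$. Let $A,B,X$ be fixed disjoint vertex sets of total size at most $(\ln n)^2$, with $|A|=|B|=k\ge1$. With probability at least $1-e^{-ck}$, some path from $A$ to $B$ has length at most $(1+\varepsilon)(\ln n)/\alpha$ and has a nonempty interior that avoids $A\cup B\cup X$.

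*Proof:* Tilting the law of an edge length by the factor $d\,w^\alpha$ gives a probability law. Let $\bar\ell$ be its mean, and fix a small $\eta>0$. Let $q$ be the probability that $r$ independent untilted lengths sum to at most $r(\bar\ell+\eta)$. For a large fixed $r$, the law of large numbers under the tilted law gives

$$d^rq\ge\tfrac12e^{\alpha r(\bar\ell-\eta)}\ge e^{\alpha r(\bar\ell-2\eta)} .$$

Put $b=dq^{1/r}>1$. Let $h$ be the least multiple of $r$ with $b^h\ge n$.

A *candidate* is a path of the complete graph with $h$ edges, from $A$ to $B$, with interior outside $A\cup B\cup X$. It is *good* if its edges lie in $G$ and each of its $h/r$ consecutive groups of $r$ edges has length at most $r(\bar\ell+\eta)$. For small $\eta$, a good candidate has the required length.

If absent edges are given weight zero, goodness is an increasing event. It has probability $(b/n)^h$, so $\mu=(1-o(1))k^2b^h/n$.

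Fix a candidate $P$. Suppose another candidate $P'$ shares $j\ge1$ edges with $P$, forming $x$ maximal runs. These runs meet at most $j/r+2x$ groups of $P'$. Therefore

$$\Pr(P'\text{ good}\mid P\text{ good})\le(b/n)^{h-j}q^{-2x}.$$

Let $y\le2$ be the number of runs containing an end of $P'$. Such a run is an initial or final segment of both paths, so its number of edges determines it. Each other run has at most $(h+1)^3$ descriptions. The remaining vertices of $P'$ can be chosen in at most $k^{2-y}n^{h-1-j-x+y}$ ways.

Sum over $P'$ and extract the factor $b^h/n$. Each end contributes $k$ if it is free, and at most $K=q^{-2}/(b-1)$ if it carries a run. Each interior run contributes at most $\xi=(h+1)^3q^{-2}/n$. At least one run is present, so

$$\frac\Delta\mu\le\frac{b^h}{n}\Big(\frac{(k+K)^2}{1-\xi}-k^2\Big)=O\Big(\frac{kb^h}{n}\Big).$$

Since $b^h\ge n$, we get $\mu^2/(\mu+\Delta)\ge ck$. ■

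For $0\le\lambda<\alpha$, let $G^\lambda$ keep each edge of $G$ independently with probability $w_e^\lambda$. Unconditionally, $G^\lambda$ is again a network of our model. Its mean degree is $\rho(\lambda)>1$, and its influence exponent is $\alpha-\lambda$. When $\alpha>1$, the live graph is $G^1$.

***Lemma 6:*** Fix $0\le\lambda<\alpha$ and $\varepsilon>0$. Let $\phi$ be the probability, given $G$, that $G^\lambda$ contains a path of length at most $(1+\varepsilon)(\ln n)/(\alpha-\lambda)$. For every $\eta>0$ there is $c'>0$ such that $\Pr(\mathcal C\text{ and }\phi<c')\le\eta$ for all large $n$.

*Proof:* Take $c$ from Lemma 5, applied to $G^\lambda$ with $\varepsilon/2$. Choose $k$ with $2e^{-ck}\le\eta/2$.

The balls of $r$ hops around $v_0$ and $v$ in $G$ converge in law to two independent Poisson Galton–Watson trees cut at depth $r$ [14]. Generation sizes in such a tree tend almost surely to zero or infinity. We can therefore fix $r$ so that, except with probability $\eta/2$, one of the following holds:

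- The event $\mathcal C$ fails.
- The balls are disjoint, each has at most $\ln n$ vertices, and each has at least $k$ vertices at depth $r$.

Expose the pairs with an endpoint at depth less than $r$. In the second case, choose sets $A$ and $B$ of $k$ vertices at depth $r$, one in each ball. Let $X$ be the rest of the balls.

The event of Lemma 5 involves only unexposed pairs, so it fails for $G^\lambda$ with probability at most $e^{-ck}$. By Markov's inequality, its probability given $G$ is at least $1/2$, except with probability $\eta/2$. The path it provides extends to $v_0$ and $v$ by $2r$ edges inside the balls. These are kept, independently of that path, with probability at least $w_-^{2r\lambda}$. Take $c'=w_-^{2r\lambda}/2$. ■

Conditioned on $\mathcal C$, Lemma 6 gives $\phi\ge1/\ln n$ whp. We record two consequences, both conditioned on $\mathcal C$.

**(a)** *For each $\varepsilon>0$, whp some path has length at most $(1+\varepsilon)(\ln n)/\alpha$.* This is the case $\lambda=0$, where $\phi\in\{0,1\}$.

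**(b)** *For $0<\gamma<1$, whp the top $\lceil n^\gamma\rceil$ paths have $O(\ln n)$ edges each.* Choose $\beta>\alpha$ and $\lambda\in(\gamma\beta,\alpha)$. By (1), each path survives in $G^\lambda$ with probability at most $((\ln n)/n)^{\lambda/\beta}$. Since $\phi\ge1/\ln n$, at least $n^{\lambda/\beta-o(1)}>n^\gamma$ paths have length $O(\ln n)$. Every edge has length at least $\ell_-$, so (b) follows.

### B. The Optimal Tradeoff

*Proof of Theorem 2:* Put $\lambda_\gamma=\alpha\gamma/(1+\gamma)$. The assumption $\gamma<\gamma^*$ gives $\gamma<1$ and $\lambda_\gamma<1$. Note that

$$\alpha-\lambda_\gamma=\frac{\alpha}{1+\gamma},\qquad \psi(\gamma)=\frac{1-\lambda_\gamma}{\alpha-\lambda_\gamma}.$$

*Upper bound.* Take $\lambda\in(\lambda_\gamma,1)$ and $\beta>\alpha$, and set $q=(1-\lambda)/(\beta-\lambda)$. By Hölder's inequality, Theorem 3, and (1), whp every $H$ with at most $n^\gamma$ edges satisfies

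$$p_H\le Z_H(1)\le Z_H(\lambda)^{1-q}Z_H(\beta)^q\le\Big(\frac{\ln n}{n}\Big)^q. \tag{5}$$

As $\lambda\downarrow\lambda_\gamma$ and $\beta\downarrow\alpha$, the exponent $q$ tends to $\psi(\gamma)$. By (b), the union of the top paths has at most $n^{\gamma+o(1)}$ edges. Since $\psi$ is continuous, the same exponent bounds $p^{\rm top}_\gamma$.

*Lower bound.* Take $0\le\lambda<\lambda_\gamma$ and a small $\varepsilon>0$. Put $L=(1+\varepsilon)(\ln n)/(\alpha-\lambda)$. Apply (1) with $\beta$ close to $\alpha$. It shows that, for some $\gamma'<\gamma$, whp at most $n^{\gamma'}$ paths have length at most $L$. These are all top paths, and their union $H$ has at most $n^\gamma$ edges.

Generate the live graph in two stages. First sample $G^\lambda$, and then keep each of its edges with probability $w_e^{1-\lambda}$. A path of length at most $L$ survives the second stage with probability at least $e^{-(1-\lambda)L}$. By Lemma 6, whp,

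$$p_H\ge\phi\,e^{-(1-\lambda)L}\ge n^{-(1+\varepsilon)(1-\lambda)/(\alpha-\lambda)}/\ln n .$$

Let $\lambda\uparrow\lambda_\gamma$ and $\varepsilon\downarrow0$. ■

### C. The Two Thresholds

*Proof of Theorem 1:* **Case $\alpha<1$.** By monotonicity, assume $\gamma<1$. Let $w_1\ge w_2\ge\cdots$ be the path weights, and let $\theta=\lceil n^\gamma\rceil$. For $\beta\in(\alpha,1)$, (1) gives $iw_i^\beta\le(\ln n)/n$. Hence

$$p_G-p^{\rm top}_\gamma\le\sum_{i>\theta}w_i\le n^{-1/\beta-\gamma(1/\beta-1)+o(1)} .$$

By (a), $p_G\ge w_1\ge n^{-(1+\varepsilon)/\alpha}$. The relative error tends to zero if $\varepsilon$ and $\beta-\alpha$ are small enough. By (b), the top $\lceil n^{\gamma/2}\rceil$ paths use at most $n^\gamma$ edges. This gives the claim for $p^{\rm opt}_\gamma$ as well.

**Preparation for $\alpha>1$.** By Lemma 6 with $\lambda=1$, on $\mathcal C$ the value $p_G$ is bounded away from zero in probability. Theorem 2 therefore settles $\gamma<\gamma^*$. For $\gamma>\gamma^*$, it suffices to find a subnetwork $H$, within the budget whp, for which $\mathbb E[p_G-p_H]\to0$.

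Apply (a) to the live graph. For each $\varepsilon_1>0$, whp either there is no live path, or there is one of length at most

$$L_1=(1+\varepsilon_1)\frac{\ln n}{\alpha-1}. \tag{6}$$

**Case $\alpha>1$ and $\gamma>1/(\alpha-1)$.** Let $H$ be the union of all paths of length at most $L_1$. Then $\mathbb E[p_G-p_H]\to0$. For small $\varepsilon_1$, (1) bounds the number of these paths by $n^{\gamma'}$ with $\gamma'<\gamma$. Each has $O(\ln n)$ edges, so $H$ fits both budgets.

**Case $\alpha>1$ and $\gamma>1$.** The whole network has $O(n)$ edges whp, which settles $p^{\rm opt}_\gamma$. For $p^{\rm top}_\gamma$, choose $\varepsilon>0$ and $\beta>\alpha$ with

$$\beta(1+\varepsilon)\le1.2\,\alpha,\qquad \beta(2+3\varepsilon)<(1+\gamma)\alpha .$$

Let $H$ be the union of all paths of length at most $L_2=(2+3\varepsilon)(\ln n)/\alpha$. By (1), whp these are all top paths. It remains to show that, for some $\varepsilon_1\in(0,1]$, whp every live path of length at most $L_1$ lies in $H$.

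Fix a path $\Pi$ of the complete graph. Condition on its edges being present and live, with given weights of total length at most $2(\ln n)/(\alpha-1)$. It has $O(\ln n)$ edges, and all other pairs keep their law. Put $k=\lfloor\varepsilon\ln n/(5\alpha\ell_+)\rfloor$.

Removing an edge $e$ splits $\Pi$ into two parts. For each part with at least $2k$ vertices, apply Lemma 5. Take $A$ and $B$ to be its first and last $k$ vertices, and $X$ to be the rest of $\Pi$. Reroute the part along the resulting path. Except with probability $2e^{-ck}$, this gives a walk from $v_0$ to $v$ through $e$ of length at most

$$(4k+1)\ell_++2(1+\varepsilon)(\ln n)/\alpha\le L_2 .$$

The walk is a path unless two reroutings $R_1,R_2$ were used and they meet. If they meet, consider $R_1$ and the two pieces of $R_2$ from its ends to their first contacts with $R_1$. These three paths are edge-disjoint, use no edge of $\Pi$, and have total length at most $2(1+\varepsilon)(\ln n)/\alpha$. Their ends lie on $\Pi$ or on $R_1$, which leaves $O((\ln n)^6)$ choices. By Lemma 1, the expected number of such triples is at most

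$$O((\ln n)^6)\,e^{2\beta(1+\varepsilon)(\ln n)/\alpha}\,n^{-3}\le n^{-1/2}.$$

A union bound over $e$ shows that $\Pi\not\subseteq H$ has conditional probability at most $n^{-c_1}$. The constant $c_1>0$ does not depend on $\varepsilon_1$.

For any $\beta_1>\alpha$, Lemma 1 bounds the expected number of live paths of length at most $L_1$ by $e^{(\beta_1-1)L_1}C_{\beta_1}/n$. By (6), this is at most $n^{c_1/2}$ for large $n$, once $\varepsilon_1$ and $\beta_1-\alpha$ are small. So whp all such paths lie in $H$. ■

## VI. Consequences for Influence Spread Computation

The algorithm of [1] forms a directed acyclic graph from the top paths to each target and evaluates it in topological order. The evaluation may be exact, or it may treat the parents of a node as independent. In both cases, the union bound shows that the output is at most $\min(1,Z_H(1))$, where $H$ is the union of the paths.

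***Corollary 1:*** Suppose $\alpha>1$ and $0<\gamma<\gamma^*$. For each target $v$, let $H_v$ be the union of at most $n^\gamma$ top paths, or any subnetwork with at most $n^\gamma$ edges. Let the estimate for $v$ be at most $\min(1,Z_{H_v}(1))$. Then the estimates sum to $o(n)$ whp, whereas the influence spread of $v_0$ has expectation $\Omega(n)$.

*Proof:* By (5) and (b), the supremum of the permitted estimates for one target has expectation $o(1)$. Sum over the targets and apply Markov's inequality. The live graph is an Erdős–Rényi graph of mean degree $d\langle w\rangle>1$, and its giant component gives the second claim. ■

For a constant weight $w$, we have $\alpha=\ln d/\ln(1/w)$. Table I evaluates Theorem 1 in this case.

**TABLE I. Required number of top paths for a constant weight**

| Range of $w$ | Number of paths | Example with $d=25$ |
|---|---|---|
| $w<1/d$ | $n^{o(1)}$ | $w=0.03$: $\gamma^*=0$ |
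| $1/d<w\le1/\sqrt d$ | $n^{1+o(1)}$ | $w=0.1$: $\gamma^*=1$ |
| $w>1/\sqrt d$ | $n^{\ln(1/w)/\ln(dw)+o(1)}$ | $w=0.4$: $\gamma^*\approx0.40$ |

The three datasets in [1] have $d\langle w\rangle\approx0.69$, $0.56$, and $0.11$. They are not Erdős–Rényi networks, so our theorems do not apply to them. By this statistic, however, all three lie on the side where few paths are expected to suffice.

## VII. Conclusion

In undirected Erdős–Rényi networks with i.i.d. weights bounded away from 0 and 1, the multipath effect has two thresholds. At $d\langle w\rangle=1$, the exponent of the number of paths needed jumps from zero to one. At $d\langle w^2\rangle=1$, it begins to fall. Ranking paths by probability attains the same exponent as the best possible subnetwork, so no better selection rule can remove this cost.

Our results determine exponents only. They leave open whether a constant fraction of the edges is necessary between the thresholds, and they do not cover the critical point $\alpha=1$. Directed networks are also open, as are scale-free networks, where hubs invalidate Lemma 3.
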